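# Studniarski derivatives of perturbation maps in $\ell^p$ and $L^p$: the threshold $p=2$ and an iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far sensitivity results for weak perturbation maps extend to $\ell^p$ and $L^p$ with their nonsolid positive cones. For problems with a fixed compact feasible set and an objective that is smooth in the parameter, the answer changes at $p=2$. If $1\le p\le2$, parameter derivatives of the objective belong to the first-order Studniarski derivative of the perturbation map at a Baire generic point of its graph. If $2<p<\infty$, we construct a nonconvex problem, affine in one real parameter, whose feasible-objective map is semi-differentiable everywhere, while all Studniarski derivatives of order $m>2/p$ of its perturbation map are empty at every point and in every nonzero direction. The order $2/p$ is optimal. More precisely, for $p>2$, all efficient values in $L^p$ whose parameters differ by a small $t$ can be at least $(t^2/\log\log(1/t))^{1/p}$ apart, and no separation of larger order is possible. In $\ell^p$, every separation of smaller order is possible, but this one is not.

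**Keywords** Studniarski derivative · Perturbation map · Quasi efficient point · Nonsolid cone · Envelope theorem · Law of the iterated logarithm

**Mathematics Subject Classification** 49J53 · 90C29 · 90C31 · 60G42

## 1 Introduction

A basic task of parametric vector optimization is to recover derivatives of the efficient values from derivatives of the feasible ones. This line of work goes back to Tanino [12]; see also [5], and [4] for higher orders. Let $H$ be the feasible-objective map and $W$ the weak perturbation map. Anh [1, Proposition 4.2] obtained the inclusion
$$\operatorname{WMin}_C D^mH(u_0,y_0)(h)\subseteq D^mW(u_0,y_0)(h)$$
for Studniarski derivatives in a finite dimensional objective space. The hypotheses are compactness, domination, and $D^mH(u_0,y_0)(0)\cap(-C)=\{0\}$. Equality follows from proto-differentiability and directional metric subregularity. Section 5 of [1] proposes an extension to quasi efficient solutions for the positive cones of $\ell^p$ and $L^p$. With $W$ now denoting the map of quasi efficient values, its first-order form would be
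$$\operatorname{QMin} DH(u_0,y_0)(h)\subseteq DW(u_0,y_0)(h).\tag{1}$$

Related results impose structure on the efficient points. The semi-derivative formulae in [2,7] are finite dimensional and use uniform efficiency. Hölder estimates in general spaces are derived in [3] from quantitative containment conditions. In [6], Banach spaces are treated through Borwein proper efficiency and $\tau^w$-contingent derivatives. For a scalar objective, by contrast, the envelope theorem holds at almost every parameter for an arbitrary feasible set [8]. We know of no earlier result that decides what smoothness of the data alone gives in $\ell^p$ or $L^p$.

We answer this question for problems with a fixed compact feasible set that are smooth in the sense of Definition 2.1.

- For $p\le2$, an envelope theorem holds at generic efficient points, without convexity or proper efficiency. At these points, (1) holds whenever $DH(u_0,y_0)(0)=\{0\}$.
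- For $p>2$, (1) can fail at *every* point and in every nonzero direction. This happens for an affine problem which satisfies $DH(u_0,y_0)(0)=\{0\}$ and the first-order domination, differentiability and subregularity hypotheses of [1] everywhere.
- For $p>2$, we find the largest possible order of separation between efficient values at nearby parameters. It contains an iterated logarithm, and it is attained in $L^p$ but not in $\ell^p$.

The iterated logarithm comes from Taylor's exact variation function for Brownian motion [13]. Lemma 3.1 and the selection of intervals in Proposition 4.1 are versions of his upper and lower estimates. Lemma 3.2 is a superhedging inequality in the spirit of Vovk [14, Sect. 4.3]. Lemma 3.3 borrows the idea of write-once memory codes [11] and the familiar device of shifted grids. To our knowledge, the connection with efficient points is new.

Section 2 fixes the setting, and Sect. 3 constructs the examples. Section 4 proves the matching estimates and draws the consequences for (1). Section 5 lists remaining questions.

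## 2 Preliminaries

Let $1\le p<\infty$, let $Y$ be $\ell^p$ or $L^p=L^p(0,1)$, and let $C$ be its positive cone. The quasi interior $\operatorname{qi}C$, which is also the quasi-relative interior, consists of the elements that are strictly positive (almost) everywhere. We shall use the inequality
$$\sum_j\|c_j\|^p\le\Big\|\sum_jc_j\Big\|^p\qquad(c_j\in C).\tag{2}$$

A point $y\in A\subseteq Y$ is *efficient* ($y\in\operatorname{Min}A$) if $(A-y)\cap(-C)=\{0\}$. It is *quasi efficient* ($y\in\operatorname{QMin}A$) if $(A-y)\cap(-\operatorname{qi}C)=\emptyset$. If $A$ is compact, every $y\in A$ lies above an efficient point: minimize a strictly positive functional over $A\cap(y-C)$.

For a set-valued map $F$, a point $(u,y)\in\operatorname{gr}F$ and a real $m>0$, the Studniarski derivative is
$$D^mF(u,y)(h):=\{v\mid\exists t_n\downarrow0,\ \exists(h_n,v_n)\to(h,v),\ y+t_n^mv_n\in F(u+t_nh_n)\}.$$
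Its graph is closed, and we write $D:=D^1$. The lower derivative $D_lF(u,y)(h)$ consists of those $v$ for which, with $m=1$, suitable $v_n\to v$ exist for all $t_n\downarrow0$ and $h_n\to h$. The map $F$ is *semi-differentiable* at $(u,y)$ if $D_lF(u,y)=DF(u,y)$. This implies proto-differentiability.

Let $I$ be a nonempty open subset of a separable Banach space $U$, and let $X$ be a nonempty compact metric space. We consider the minimization of $f(u,x)$ over $x\in X$, where $f:I\times X\to Y$, and put
$$H(u):=f(u,X),\qquad S(u):=\operatorname{Min}H(u),\qquad W(u):=\operatorname{QMin}H(u).$$

**Definition 2.1** The problem is *smooth* if $f$ and its partial derivative $f_u$ are continuous on $I\times X$ and, for some $L$ and all $u,u',x$,
$$\|f(u',x)-f(u,x)-f_u(u,x)(u'-u)\|\le L\|u'-u\|^2.$$
It is *affine* if this holds with $L=0$.

For a smooth problem, $\emptyset\ne S(u)\subseteq W(u)$. If $y\in H(u)$, the set
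$$E(u,y)(h):=\{f_u(u,x)h\mid x\in X,\ f(u,x)=y\}$$
is nonempty and compact.

**Lemma 2.1** *Let the problem be smooth.*

*(i) $\operatorname{gr}S$ is a $G_\delta$ subset of $I\times Y$, and hence a Baire space.*

*(ii) If $DH(u,y)(0)=\{0\}$, then $DH(u,y)=D_lH(u,y)=E(u,y)$.*

*Proof* (i) Since $X$ is compact, $\operatorname{gr}H$ is closed in $I\times Y$. For each $k\in\mathbb N$, so is the set of $(u,y)\in\operatorname{gr}H$ for which some $y'\in H(u)$ satisfies $y'\le y$ and $\|y-y'\|\ge1/k$. Removing these sets from $\operatorname{gr}H$ leaves $\operatorname{gr}S$.

(ii) Keeping $x$ fixed gives $E(u,y)(h)\subseteq D_lH(u,y)(h)$. Conversely, let $y+t_nv_n=f(u+t_nh_n,x_n)$ with $t_n\downarrow0$ and $(h_n,v_n)\to(h,v)$. We may assume that $x_n\to x$. Then $f(u,x)=y$ and
$$\frac{f(u,x_n)-y}{t_n}\to v-f_u(u,x)h.$$
This limit belongs to $DH(u,y)(0)$, so it vanishes. □

A property holds at a *generic* point of $\operatorname{gr}S$ if it holds on a dense $G_\delta$ subset of $\operatorname{gr}S$.

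For $t>0$, set
$$\Lambda(t):=\log\max\{e,\log(1/t)\},\qquad\psi(t):=t^2/\Lambda(t),$$
and let $\psi(0):=0$. The function $\psi$ is continuous and increasing, $\psi(t)\le t^2$, and $\psi(t)/t^2$ is nondecreasing. Since $\Lambda(t)\le\Lambda(3t)+1\le 2\Lambda(3t)$, we have $\psi(3t)\le18\psi(t)$.

Finally, let $(M_k)$ be a $Y$-valued martingale with $M_0=0$ and $\|M_{k+1}-M_k\|\le\varepsilon$. Then
$$\mathbb E\max_{k\le n}\|M_k\|\le K_p\,\varepsilon n^{1/p}\qquad(1\le p\le2),\tag{3}$$
$$\mathbb P\Big(\max_{k\le n}\|M_k\|\ge r\varepsilon\sqrt{pn}\Big)\le2e^{-r^2/2}\qquad(p\ge2,\ r>0).\tag{4}$$
Inequality (3) is trivial for $p=1$. Otherwise it follows from the martingale type $p$ of $Y$ [10] and Doob's inequality. Inequality (4) follows from [9, Theorem 3.5]. For real martingales, (4) holds with $\sqrt n$ in place of $\sqrt{pn}$, by the Azuma–Hoeffding inequality.

## 3 Affine problems with separated efficient values

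For a real function $g$ on a totally ordered set, let
$$V(g):=\sup_{t_0<\dots<t_k}\ \sum_{i=1}^k\psi(|g(t_i)-g(t_{i-1})|).$$
A *history* is a finite sequence $\pi=(u_0,\dots,u_k)$ in $[0,1]$. We write $\tau(\pi):=u_k$, and $(\pi,u)$ denotes $\pi$ with $u$ appended. Histories of the parameter will serve as the feasible points of our problem.

**Lemma 3.1** *Let $\beta$ be a Brownian motion starting in $[-1,2]$, and let $\zeta$ be its hitting time of $\{-1,2\}$. Then $\mathbb EV(\beta|_{[0,\zeta]})\le K_0$ for an absolute constant $K_0$.*

*Proof* For $n\ge0$, put $d_n:=2^{1-n}$ and $l_n:=d_n^2/(64\log(n+2))$. There is a constant $K_1$ with $\psi(2d_n)\le K_1l_n$ for all $n$. An interval $[s,t]$ of a partition of $[0,\zeta]$ has *class* $n$ if $d_n<|\beta_t-\beta_s|\le2d_n$. It is then called *short* if $t-s<l_n$. The intervals that are not short contribute at most $K_1\zeta$ in total, and $\mathbb E\zeta\le9/4$.

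Fix $n$. Let $\zeta_0:=0$, and let $\zeta_{j+1}$ be the first time after $\zeta_j$ at which $|\beta-\beta_{\zeta_j}|=d_n/4$. An interval containing at most one $\zeta_j$ has increment at most $3d_n/4$. Hence each short interval of class $n$ contains some $[\zeta_j,\zeta_{j+1}]$ of length less than $l_n$, with $j<\nu:=\min\{j\mid\zeta_j\ge\zeta\}$.

Up to step $\nu$, the random walk $(\beta_{\zeta_j})$ stays within distance $4$ of its starting point. Optional stopping gives $(d_n/4)^2\,\mathbb E\nu\le16$. By the strong Markov property, the expected number of indices $j$ as above is
$$\mathbb E\nu\cdot\mathbb P(\zeta_1<l_n)\le256d_n^{-2}\cdot2e^{-d_n^2/(32l_n)}=512\,d_n^{-2}(n+2)^{-2}.$$
The number of these indices does not depend on the partition, and each interval of class $n$ contributes at most $4d_n^2$. Summation over $n$ finishes the proof. □

**Lemma 3.2** *There are bounded real functions $R$ and $b$ on the set of histories such that, for all $\pi$ and all $u\in[0,1]$,*
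$$V(\pi,u)+R(\pi,u)\le V(\pi)+R(\pi)+b(\pi)(u-\tau(\pi)).\tag{5}$$

*Proof* For a finite sequence $\pi$ in $[-1,2]$, let $\Phi(\pi)$ be the expectation of $V$ for the path consisting of $\pi$ followed by $\beta|_{[0,\zeta]}$, where $\beta_0=\tau(\pi)$. At most one increment of a partition joins the two parts. Therefore $R:=\Phi-V$ takes values in $[0,K]$, where $K:=K_0+9$.

Let $\pi$ be a history, $\tau:=\tau(\pi)$, and $-1\le u'<\tau<u''\le2$. Deleting the part of $\beta$ before it hits $\{u',u''\}$ does not increase $V$. The strong Markov property thus gives
$$\Phi(\pi)\ge\frac{u''-\tau}{u''-u'}\Phi(\pi,u')+\frac{\tau-u'}{u''-u'}\Phi(\pi,u''),$$
or equivalently,
$$\frac{\Phi(\pi,u'')-\Phi(\pi)}{u''-\tau}\le\frac{\Phi(\pi)-\Phi(\pi,u')}{\tau-u'}.$$
Let $b(\pi)$ be the supremum of the left-hand side over $u''$. Since $\Phi(\pi,\tau)=\Phi(\pi)$, we obtain (5) for all $u\in[-1,2]$. The choices $u=\tau\pm1$, together with $\Phi(\pi,u)\ge V(\pi)$, give $|b(\pi)|\le K$. □

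The next lemma stores the endpoint of a history in a function. An update may lower this function sharply, but it raises it by no more than the increase of $V$. We write $\mathbf1$ for the constant function.

**Lemma 3.3** *There are $c>0$ and a map $w$ from the set of histories into a compact subset of $L^p$ such that*
$$w(\pi,u)\le w(\pi)+\big(V(\pi,u)-V(\pi)\big)\mathbf1,\tag{6}$$
$$\|w(\pi)-w(\pi')+\lambda\mathbf1\|^p\ge c\,\psi(|\tau(\pi)-\tau(\pi')|)\tag{7}$$
*for all histories $\pi,\pi'$, all $u\in[0,1]$, and all $\lambda\in\mathbb R$.*

*Proof* Let $B:=25$ and define $r_n$ by $\psi(r_n)=B^{-n}$. Then $r_0=1$ and $r_{n-1}\le5r_n$. A *cell of level $n$* is an interval $Q=[jB^{-n},(j+1)B^{-n})$ with an integer $j\ge0$. Its left endpoint is denoted by $t_Q$. Its children, the cells of level $n+1$ inside it, are numbered $0,\dots,B-1$ from left to right.

*Construction.* Fix $\theta\in\{0,1/2\}$ and $\pi=(u_0,\dots,u_k)$. Put $s_i:=\theta+V(u_0,\dots,u_i)$ and $s:=s_k$. For $0\le t\le s$, let $\gamma(t):=u_i$, where $i$ is the least index with $s_i\ge t$. For $t>s$, let $\gamma(t):=u_k$. Since $s\ge s_i+\psi(|u_k-u_i|)$,
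$$\psi(|\gamma(t)-\tau(\pi)|)\le s-t\qquad(0\le t\le s).\tag{8}$$

To each cell $Q$ we assign a cell $\sigma Q\subseteq[0,1)$ of the same level. At level $0$, put $\sigma Q:=[0,1)$. If $Q$ has level $n$, send its child number $i$ to the child of $\sigma Q$ with number $i+a_Q\pmod B$, where
$$a_Q:=\lfloor\gamma(t_Q)/r_n\rfloor\bmod B.$$
At each level, $\sigma$ maps the cells in $[\lfloor s\rfloor,\lfloor s\rfloor+1)$ bijectively onto those in $[0,1)$, and it preserves inclusions. Let $A$ be the union of the sets $\sigma Q$ over all cells $Q\subseteq[\lfloor s\rfloor,s)$. Counting cells of a fine level and passing to the limit, we get
$$|A\cap\sigma Q|=|Q\cap[0,s)|\quad\text{for all cells }Q\subseteq[\lfloor s\rfloor,\lfloor s\rfloor+1).\tag{9}$$
Set $w_\theta(\pi):=(s-\lfloor s\rfloor)\mathbf1-\mathbf1_A$. Define $w(\pi)$ by placing $w_0(\pi)$ and $w_{1/2}(\pi)$, with the variable rescaled, on the two halves of $(0,1)$. By (9), for every $n$ the set $A$ differs from a union of cells of level $n$ by a set of measure at most $B^{-n}$. So the range of $w$ is totally bounded.

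*Proof of (6).* Let primes mark the objects attached to $(\pi,u)$. We have $\gamma'=\gamma$ on $[0,s]$. If $\lfloor s'\rfloor=\lfloor s\rfloor$, then $A\subseteq A'$, and (6) follows. Otherwise,
$$w_\theta(\pi,u)-w_\theta(\pi)\le(s'-\lfloor s'\rfloor)-(s-\lfloor s\rfloor)+1\le s'-s.$$

*Proof of (7).* Now let primes refer to $\pi'$, and suppose that $d:=|\tau(\pi)-\tau(\pi')|>0$. Choose $n\ge1$ with $3r_n\le d<3r_{n-1}$. Since $B$ is odd, we can choose $\theta$ so that the fractional part of $B^ns$ lies in $[1/4,3/4]$. Let $Q$ and $Q'$ be the cells of level $n$ containing $s$ and $s'$. By (8),
$$r_n\le|\gamma(t_Q)-\gamma'(t_{Q'})|\le17r_n,$$
so $a_Q\ne a'_{Q'}$.

Let $G_+$ and $G_-$ be the children of $\sigma Q$ with numbers $a_Q$ and $a_Q-1\pmod B$. They are the images of the first and the last child of $Q$. Hence $|A\cap G_+|=B^{-n-1}$ and $|A\cap G_-|=0$.

We claim that $|A'\cap G_-|\ge|A'\cap G_+|$. If $\sigma Q\ne\sigma'Q'$, then (9) shows that $A'$ has full or zero measure in $\sigma Q$, and the claim holds. If $\sigma Q=\sigma'Q'$, then $G_-$ and $G_+$ are the $\sigma'$-images of the children $i-1$ and $i$ of $Q'$, where $i=(a_Q-a'_{Q'})\bmod B\ne0$. The claim again follows from (9).

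Consequently, $g:=w_\theta(\pi)-w_\theta(\pi')+\lambda\mathbf1$ satisfies $\int_{G_-}g-\int_{G_+}g\ge B^{-n-1}$. By Jensen's inequality on $G_+\cup G_-$, the left-hand side of (7) is at least $2^{-p}B^{-n-1}$. Since $\psi(d)\le18B^{1-n}$, we may take $c=2^{-p}/(18B^2)$. □

**Theorem 3.1** *For $Y=L^p$, there is an affine problem on $I=(0,1)$ such that $f_u$ takes values in $\mathbb R\mathbf1$ and*
$$\|y-y'+\lambda\mathbf1\|^p\ge\psi(|u-u'|)\quad\text{for all }(u,y),(u',y')\in\operatorname{gr}W,\ \lambda\in\mathbb R.$$

*Proof* Let $X$ be the closure in $\mathbb R^2\times L^p$ of the set of triples $(\tau(\pi),b(\pi),w(\pi)+R(\pi)\mathbf1)$. It is compact. For $x=(\tau,b,z)\in X$, define
$$f(u,x):=z+\big[b(u-\tau)+(u-\tau)^2-u^2\big]\mathbf1,$$
which is affine in $u$. For every $x\in X$ and $u\in[0,1]$, there is $x'\in X$ with
$$f(u,x')\le f(u,x)-(u-\tau)^2\mathbf1.\tag{10}$$
Indeed, if $x$ comes from a history $\pi$, let $x'$ come from $(\pi,u)$, and add (5) and (6). The general case follows by compactness of $X$ and closedness of $C$. Likewise, (7) passes to the closure and gives
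$$\|f(u,x)-f(u',x')+\lambda\mathbf1\|^p\ge c\,\psi(|\tau-\tau'|)\tag{11}$$
for all $x,x'\in X$ and all $u,u',\lambda$.

By (10), $f(u,x)\in W(u)$ forces $\tau=u$. It remains to apply (11) and multiply $f$ by $c^{-1/p}$. □

With an arbitrarily small loss in the order of separation, the example can be moved to $\ell^p$ and given further regularity.

**Theorem 3.2** *Let $Y$ be $\ell^p$ or $L^p$. Let $\omega:(0,1]\to(0,\infty)$ be bounded, with $\omega(t)^p/\psi(t)\to0$ as $t\downarrow0$. There is an affine problem on $I=(0,1)$ with the following properties.*

*(i) $S=W$, and there is a closed convex cone $\widetilde C\subseteq\operatorname{qi}C\cup\{0\}$ such that $H(u)\subseteq W(u)+\widetilde C$ for all $u$.*

*(ii) $DH(u,y)(0)=\{0\}$ on $\operatorname{gr}H$. In particular, $H$ is semi-differentiable everywhere.*

*(iii) $\|y-y'\|\ge\omega(|u-u'|)$ for all $(u,y),(u',y')\in\operatorname{gr}S$ with $u\ne u'$.*

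*Proof* Choose $K>0$ and $1=t_0>t_1>\dots\to0$ such that $\omega(t)\le K2^{-n}\psi(t)^{1/p}$ for $t\le t_n$. Let $f$ and $X$ be as in (10) and (11), and put $\kappa:=\frac13(c/18)^{1/p}$.

*Step 1: finite problems.* Fix $n$ and write $t:=t_{n+1}$. Let $P$ be the averaging operator for a partition of $(0,1)$ into finitely many equal intervals. It is a positive contraction fixing $\mathbf1$. Take the partition so fine that $\|Py-y\|\le\kappa\psi(t)^{1/p}$ on the compact set $f([0,1]\times X)$, and put $f_n:=Pf$.

As $P$ has finite rank, there is a finite set $X_n\subseteq X$ such that each $x\in X$ admits $\tilde x\in X_n$ with
$$\|f_n(u,x)-f_n(u,\tilde x)\|_\infty\le t^2/9\quad\text{for all }u\in[0,1].$$
Apply $P$ to (10) and approximate $x'$ in this way. It follows that, for $x\in X_n$, the point $f_n(u,x)$ can be efficient in $f_n(u,X_n)$ only if $|u-\tau|\le t/3$.

Thus, if $|u-u'|\ge t$, efficient values at $u$ and $u'$ come from points with $|\tau-\tau'|\ge|u-u'|/3$. By (11) and the choice of $P$,
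$$\|y-y'\|\ge\kappa\psi(|u-u'|)^{1/p}\tag{12}$$
whenever $y\in\operatorname{Min}f_n(u,X_n)$, $y'\in\operatorname{Min}f_n(u',X_n)$, and $|u-u'|\ge t_{n+1}$.

*Step 2: the product.* The range of each $P$ is order isometric to a finite dimensional $\ell^p$ space. Hence
$$g(u,x):=\big(K\kappa^{-1}2^{-n}f_n(u,x_n)\big)_{n\ge0},\qquad x\in\prod_nX_n,$$
defines an affine problem with values in $\ell^p$. A value is efficient exactly when all its blocks are. If $t_{n+1}<|u-u'|\le t_n$, then (12) for block $n$ gives (iii).

To prove (ii), let $y+s_kv_k=g(u+s_kh_k,x^k)$ with $s_k\downarrow0$, $h_k\to0$, and $v_k\to v$. We may assume that $x^k\to x$, so that $g(u,x)=y$. For each $n$, we have $x^k_n=x_n$ for large $k$. Block $n$ of $v_k$ is then $O(|h_k|)$, and so $v=0$. Semi-differentiability follows from Lemma 2.1.

*Step 3: the cone.* Define a bounded operator $T:\ell^p\to\ell^p(\mathbb N^2)$ by
$$(Ty)_{ij}:=10\cdot2^{-j}\Big(y_i+2^{-i-j}\sum_{k\ge1}2^{-k}y_k\Big),\qquad i,j\ge1.$$
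Since $10y_i=8(Ty)_{i2}-2(Ty)_{i1}$, we have $\|Ty\|\ge\|y\|$. If $Ty\ge0$, then letting $j\to\infty$ in the bracket gives $y\ge0$. If $0\ne y\ge0$, all entries of $Ty$ are positive.

Identify $\ell^p(\mathbb N^2)$ with $\ell^p$, or embed it in $L^p$ by the normalized indicators of a countable partition of $(0,1)$ into intervals. For the objective $Tg$, both $S(u)$ and $W(u)$ equal the image under $T$ of the efficient set of $g$ at $u$. Thus (i) holds with $\widetilde C:=T(\ell^p_+)$. Properties (ii) and (iii) are preserved because $\|Ty\|\ge\|y\|$. □

## 4 Sensitivity analysis in $\ell^p$ and $L^p$

### 4.1 Estimates at generic efficient points

**Definition 4.1** A function $\omega:(0,\infty)\to(0,\infty)$ is *admissible* in each of the following cases:

(A) $p\le2$ and $\omega(t)=t$;

(B) $p>2$ and $\omega(t)^p/\psi(t)\to\infty$ as $t\downarrow0$;

(C) $p>2$, $Y=\ell^p$, and $\omega=\psi^{1/p}$.

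In cases (B) and (C), $\omega(t)/t\to\infty$ as $t\downarrow0$.

**Proposition 4.1** *Consider a smooth problem with $U=\mathbb R$. Let $\omega$ be admissible and $\delta,\varepsilon>0$, with $\varepsilon\le\delta/40$ in case (A). Then no nonempty relatively open set $O\subseteq\operatorname{gr}S$ has both of the following properties:*

*(a) for every $(u,y)\in O$, the set $E(u,y)(1)$ contains a vector of norm at most $\varepsilon$;*

*(b) $\|y-y'\|\ge\delta\omega(|u-u'|)$ for all $(u,y),(u',y')\in O$ with $u\ne u'$.*

*Proof* Suppose that $O$ exists. We let the parameter perform a random walk and pass to an efficient value after each step. Property (b) will make the accumulated improvements too large for (2).

*Step 1: the walk.* After a translation, $(0,0)\in O$. Choose $\rho>0$ such that $[-\rho,\rho]\subseteq I$ and $O$ contains all $(u,y)\in\operatorname{gr}S$ with $|u|\le\rho$ and $\|y\|\le\rho$. There is $\eta\in(0,\rho/2]$ such that
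$$|u|\le\eta,\quad y\in H(u),\quad y\le z,\quad\|z\|\le\eta\quad\Longrightarrow\quad\|y\|\le\rho.\tag{13}$$
Otherwise, compactness would give $y\in H(0)$ with $y\le0$ and $\|y\|\ge\rho$, contrary to $0\in S(0)$.

Let $\xi_1,\xi_2,\dots$ be independent symmetric signs and $Z_k:=\xi_1+\dots+\xi_k$. Put $u_k:=tZ_k$, where $0<t\le\eta$. Start from $y_0:=0$. As long as $|u_k|\le\eta$ and $\|y_k\|\le\rho$, use (a) to choose $x_k$ with $f(u_k,x_k)=y_k$ such that $b_k:=f_u(u_k,x_k)$ has norm at most $\varepsilon$. Then choose $y_{k+1}\in S(u_{k+1})$ below $f(u_{k+1},x_k)$. All choices with index $k$ are made as functions of $\xi_1,\dots,\xi_k$. We obtain
$$y_{k+1}=y_k+t\xi_{k+1}b_k+q_k-c_k,\qquad\|q_k\|\le Lt^2,\quad c_k\in C.\tag{14}$$
If the construction stops, put $b_k:=0$ from then on. The process $M_k:=\sum_{i<k}\xi_{i+1}b_i$ is a martingale. Consider the event
$$\max_{k\le n}|u_k|\le\eta,\qquad t\max_{k\le n}\|M_k\|+Lnt^2\le\eta.\tag{15}$$
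On this event, induction with (13) and (14) shows that the construction runs through step $n$, that $(u_k,y_k)\in O$ for $k\le n$, and that
$$\Big\|\sum_{k<n}c_k\Big\|\le2\rho.\tag{16}$$

*Step 2: the case $p<2$.* Take $t:=5\rho\delta^{-1}N^{-1/p}$ with $N$ large. All $b_k$ lie in the compact set $f_u([-\rho,\rho]\times X)\cup\{0\}$. Given $\alpha>0$, choose a bounded finite rank operator $P$ with $\|b-Pb\|\le\alpha$ on this set. Apply (3) to $M_k-PM_k$, and its Euclidean version to $PM_k$. This gives
$$\mathbb E\max_{k\le N}\|M_k\|\le K_p\alpha N^{1/p}+K(\alpha)\sqrt N.$$
As $\alpha$ is arbitrary, $t\,\mathbb E\max_{k\le N}\|M_k\|\to0$ when $N\to\infty$. Also $Nt^2\to0$. So, for large $N$, the event (15) with $n=N$ has positive probability.

On this event, (b) and (14) give $\|c_k\|\ge\delta t-\varepsilon t-Lt^2\ge\delta t/2$ for all $k<N$. By (2) and (16), $2\rho\ge N^{1/p}\delta t/2=5\rho/2$, a contradiction.

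*Step 3: large increments when $p\ge2$.* Fix $a\in(0,1]$ with $4a\le\eta$ and $4\sqrt p\,\varepsilon a+2La^2\le\eta$. Let $\nu$ be a large power of $2$, and put
$$J:=5^\nu,\qquad N:=2^{4J},\qquad t:=a/\sqrt N.$$
By (4), with probability at least $1-4e^{-4}$,
$$\max_{k\le2N}|u_k|\le4a,\qquad t\max_{k\le2N}\|M_k\|\le4\sqrt p\,\varepsilon a.\tag{17}$$
These inequalities imply (15) with $n=2N$.

Call $k<N$ *good* if, for some $n\in\{2^J,2^{J+1},\dots,2^{2J}\}$,
$$\tfrac16\sqrt{n\nu}\le|Z_{k+n}-Z_k|\le2\sqrt{n\nu},\qquad\|M_{k+n}-M_k\|\le2\varepsilon\sqrt{pn\nu}.\tag{18}$$
Fix $k$. By (4), the probability that one of the two upper bounds fails for some such $n$ is at most $4(J+1)e^{-2\nu}$. This tends to $0$ because $e^2>5$.

For $J\le i<2J$, split the steps between $k+2^i$ and $k+2^{i+1}$ into $\nu$ equal blocks. For large $\nu$, the central limit theorem shows that each block has sum at least $\frac12\sqrt{2^i/\nu}$ with probability at least $1/4$. If all $\nu$ blocks do so, their total is at least $\frac12\sqrt{2^i\nu}$. The lower bound in (18) then holds for $n=2^i$ or $n=2^{i+1}$. These events are independent for different $i$, so the probability that none occurs is at most $(1-4^{-\nu})^J$, which also tends to $0$.

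Thus $\mathbb P(k\text{ is good})\to1$ uniformly in $k$. By Markov's inequality, for large $\nu$ there is an outcome that satisfies (17) and has at least $N/2$ good indices. Fix such an outcome. Take the least good index $k_1$ and a corresponding $n_1$, then the least good index $k_2\ge k_1+n_1$, and so on. The intervals $[k_j,k_j+n_j)\subseteq[0,2N)$ are disjoint and cover all good indices, so $\sum_jn_j\ge N/2$.

Put $\Delta_j:=|u_{k_j+n_j}-u_{k_j}|$. Then $t\le\Delta_j\le2a\sqrt\nu\,2^{-J}$, so $\max_j\Delta_j\to0$ as $\nu\to\infty$. For large $\nu$, we have $\Lambda(\Delta_j)\le\Lambda(t)\le2\nu$. Hence (18) yields
$$\sum_j\psi(\Delta_j)\ge\sum_j\frac{t^2n_j}{72}\ge\frac{a^2}{144}.\tag{19}$$
Let $\bar c_j$ be the sum of the $c_k$ over the $j$th interval. By (b), (14) and (18), for large $\nu$,
$$\|\bar c_j\|\ge\delta\omega(\Delta_j)-12\sqrt p\,\varepsilon\Delta_j-36L\Delta_j^2\ge\tfrac12\delta\omega(\Delta_j).\tag{20}$$
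The last inequality uses $12\sqrt2/40<1/2$ if $p=2$, and $\omega(s)/s\to\infty$ if $p>2$.

*Step 4: the contradiction.* If $p=2$, or in case (B), then $\omega(s)^p/\psi(s)\to\infty$ as $s\downarrow0$. By (19) and (20), $\sum_j\|\bar c_j\|^p\to\infty$ as $\nu\to\infty$. This contradicts (2) and (16).

In case (C), let $P$ be a projection onto finitely many coordinates such that $\|y-Py\|\le a$ on $f([-\rho,\rho]\times X)$. It depends on $a$ but not on $\nu$. Summing (14) and using (17), we get
$$\Big\|(\mathrm{Id}-P)\sum_{k<2N}c_k\Big\|\le Ka,\qquad K:=4\sqrt p\,\varepsilon+2L+1.$$
Moreover, by (16), $\sum_j\|P\bar c_j\|\le\|P\sum_{k<2N}c_k\|_{\ell^1}\le K'$, with $K'$ independent of $\nu$.

By (20), for each $j$, one of $P\bar c_j$ and $\bar c_j-P\bar c_j$ has norm at least $\delta\omega(\Delta_j)/4$. Together with (2) and (19), this gives
$$\Big(\frac\delta4\Big)^p\frac{a^2}{144}\le(Ka)^p+K'\max_j\Big(\frac{\delta\omega(\Delta_j)}4\Big)^{p-1}.$$
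The last term tends to $0$ as $\nu\to\infty$. Since $p>2$, the remaining inequality is false for small $a$. □

**Theorem 4.1** *Consider a smooth problem. Let $\omega$ be admissible and $h\in U$. At a generic point $(u_0,y_0)\in\operatorname{gr}S$,*
$$\liminf_{t\downarrow0,\ h'\to h}\frac{\operatorname{dist}(y_0+tv,\,S(u_0+th'))}{\omega(t)}=0\quad\text{for all }v\in E(u_0,y_0)(h).\tag{21}$$

*Proof* Let $\bar v$ range over a countable dense subset of $Y$ and $\delta$ over the positive rationals. Denote by $\Gamma(\bar v,\delta)$ the set of $(u,y)\in\operatorname{gr}S$ such that

- $E(u,y)(h)$ contains a point within distance $\delta/40$ of $\bar v$, and
- $\|y'-y-t\bar v\|\ge\delta\omega(t)$ whenever $0<t<\delta$, $(u',y')\in\operatorname{gr}S$, and $\|u'-u-th\|<\delta t$.

This set is closed in $\operatorname{gr}S$, because $X$ is compact and the last restriction on $u$ is open. Since $\omega(t)\ge t$ for small $t$, each point at which (21) fails belongs to some $\Gamma(\bar v,\delta)$. By Lemma 2.1(i), it suffices to show that these sets have empty interior in $\operatorname{gr}S$.

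Suppose that $(u_0,y_0)$ is an interior point of $\Gamma(\bar v,\delta)$. For real $s$ near $0$, consider the smooth problem with objective $f(u_0+sh,x)-s\bar v$. Its set of efficient values is $S(u_0+sh)-s\bar v$. A small neighborhood of $(0,y_0)$ in the graph of this map satisfies (a) and (b) with $\varepsilon=\delta/40$. This contradicts Proposition 4.1. □

### 4.2 Studniarski derivatives of the perturbation maps

**Theorem 4.2** *Let $Y$ be $\ell^p$ or $L^p$.*

*(i) Let $1\le p\le2$. For every smooth problem, at a generic point $(u_0,y_0)\in\operatorname{gr}S$,*
$$E(u_0,y_0)(h)\subseteq DS(u_0,y_0)(h)\subseteq DW(u_0,y_0)(h)\quad\text{for all }h\in U.$$
*If $DH(u_0,y_0)(0)=\{0\}$ at such a point, then (1) holds for all $h$. If, in addition, $f(u_0,\cdot)$ takes the value $y_0$ only once, then (1) is an equality.*

*(ii) Let $2<p<\infty$. For every smooth problem, at a generic point $(u_0,y_0)\in\operatorname{gr}S$,*
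$$0\in D^mS(u_0,y_0)(h)\quad\text{for all }h\in U\text{ and }0<m\le2/p.$$

*(iii) Let $2<p<\infty$. There is an affine problem on $(0,1)$, with properties (i) and (ii) of Theorem 3.2, such that for every $(u_0,y_0)\in\operatorname{gr}W$ and every $h\ne0$,*
$$\operatorname{QMin}DH(u_0,y_0)(h)\ne\emptyset,\qquad D^mW(u_0,y_0)(h)=\emptyset\quad\text{for all }m>2/p.$$
*In particular, (1) fails at every point in every nonzero direction.*

*Proof* (i) Apply Theorem 4.1 with $\omega(t)=t$ to a countable dense set of directions. The resulting inclusion extends to all $h$, since each $f_u(u_0,x)$ is continuous and $DS(u_0,y_0)$ has closed graph. If $DH(u_0,y_0)(0)=\{0\}$, then Lemma 2.1(ii) shows that $E$, $DS$, $DW$ and $DH$ coincide at $(u_0,y_0)$. This gives (1), with equality when $E(u_0,y_0)(h)$ is a singleton.

(ii) The function $\omega(t)=t^{2/p}$ is admissible by (B), and $t=o(\omega(t))$. Hence (21) implies $0\in D^mS(u_0,y_0)(h)$ for all $m\le2/p$. We pass from a countable dense set of directions to all $h$ as before.

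(iii) Apply Theorem 3.2 with $\omega(t):=t^{2/p}/(1+\log(1/t))$. By Lemma 2.1(ii), $DH(u_0,y_0)(h)$ is nonempty and compact, so it has an efficient point. Suppose that $y_0+t_n^mv_n\in W(u_0+t_nh_n)$, where $t_n\downarrow0$, $h_n\to h\ne0$, and $m>2/p$. Then $\|v_n\|\ge\omega(t_n|h_n|)/t_n^m\to\infty$. □

**Corollary 4.1** *Let $2<p<\infty$. Let $\omega:(0,1]\to(0,\infty)$ be bounded, and suppose that $\omega(t)^p/\psi(t)\to\lambda\in[0,\infty]$ as $t\downarrow0$. Consider the condition*
$$\|y-y'\|\ge\omega(|u-u'|)\quad\text{for all }(u,y),(u',y')\in\operatorname{gr}S\text{ with }u\ne u'.$$
*For $Y=L^p$, some smooth problem on $(0,1)$ satisfies it if and only if $\lambda<\infty$. For $Y=\ell^p$, this happens if and only if $\lambda=0$. In both cases the problem can be taken affine.*

*Proof* Existence follows from Theorem 3.1, after multiplying $f$ by a constant, and from Theorem 3.2. For the converse, apply Proposition 4.1 to $O:=\operatorname{gr}S\cap(I'\times Y)$. Here $I'$ is a short open interval with closure in $(0,1)$, and $\varepsilon$ is a bound for $\|f_u\|$ on $I'\times X$. Case (B) excludes $\lambda=\infty$, and case (C) excludes $\lambda>0$ in $\ell^p$. □

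*Remark 4.1* Let us compare Theorem 4.2(iii) with the hypotheses of [1, Proposition 4.2] for $m=1$, reading $\operatorname{qi}C$ for $\operatorname{int}C$. Domination, proto-differentiability and $DH(u_0,y_0)(0)\cap(-C)=\{0\}$ hold everywhere by Theorem 3.2. The map $(u,y,u',y')\mapsto|u-u'|$ is metrically subregular with respect to $\operatorname{gr}W\times\operatorname{gr}H$, since $H$ is Lipschitz.

The compactness condition of [1, Definition 4.1] asks that the whole set $H(u)$ shrink to $y_0$. It does not hold in our example, but a constraint enforces it at any prescribed efficient value $y_0=Tg(u_0,x^0)$. In the notation of the proof of Theorem 3.2, put $X(u_0):=\{x^0\}$ and
$$X(u):=\{x\mid x_k=x_k^0\text{ for all }k<n\}\quad\text{if }t_{n+1}<|u-u_0|\le t_n.$$
The map $u\mapsto Tg(u,X(u))$ shrinks to $y_0$ and is $\widetilde C$-dominated by its quasi efficient values. By the proof of Lemma 2.1(ii), it has the semi-derivative $h\mapsto\{Tg_u(u_0,x^0)h\}$ at $(u_0,y_0)$. Block $n$ is still unconstrained, so (12) keeps its quasi efficient values at distance at least $\omega(|u-u_0|)$ from $y_0$. Thus (1) still fails at this point for all $h\ne0$.

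*Remark 4.2* In $L^2$, the positive result holds by a narrow margin. For the problem of Theorem 3.1, every $(u_0,y_0)\in\operatorname{gr}S$ and every $v\in E(u_0,y_0)(1)$ satisfy
$$\operatorname{dist}(y_0+tv,S(u_0+t))\ge\frac t{\sqrt{\log\log(1/t)}}$$
for all small $t>0$.

The exceptional set in Theorem 4.2(i) cannot be removed, even when $X$ has two points.

*Example 4.1* Let $X=\{0,1\}$, $I=\mathbb R$, and $f(u,x)=uxc$ with $c\in\operatorname{qi}C$. Then $S(u)=W(u)=\{\min(u,0)c\}$. Hence $E(0,0)(1)=\{0,c\}$, whereas $DS(0,0)(1)=\{0\}$.

## 5 Perspectives

Our examples are nonconvex, and we have not determined the optimal modulus when $X$ is convex and $f$ is convex in $x$. The positive results concern a fixed feasible set and are generic in the sense of Baire category. Versions for moving constraints, or for almost every parameter, would need further arguments. Finally, the proof of Proposition 4.1 balances the order inequality (2) against the martingale inequalities (3) and (4). In a general Banach lattice these are governed by different exponents, and it would be interesting to know which relation between them replaces the condition $p\le2$.

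## References

1. Anh, N.L.H.: Sensitivity analysis in constrained set-valued optimization via Studniarski derivatives. Positivity **21**, 255–272 (2017)
2. Bao, N.X.D., Cao, T.H.: Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints. arXiv:2606.28965 (2026)
3. Bednarczuk, E.M.: Stability analysis for parametric vector optimization problems. Diss. Math. **442** (2007)
4. Diem, H.T.H., Khanh, P.Q., Tung, L.T.: On higher-order sensitivity analysis in nonsmooth vector optimization. J. Optim. Theory Appl. **162**, 463–488 (2014)
5. Kuk, H., Tanino, T., Tanaka, M.: Sensitivity analysis in vector optimization. J. Optim. Theory Appl. **89**, 713–730 (1996)
6. Le, T.T., Pham, T.H.: Sensitivity analysis in parametric vector optimization in Banach spaces via $\tau^w$-contingent derivatives. Turk. J. Math. **44**, 152–168 (2020)
7. Luc, D.T., Soleimani-damaneh, M., Zamani, M.: Semi-differentiability of the marginal mapping in vector optimization. SIAM J. Optim. **28**, 1255–1281 (2018)
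8. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**, 583–601 (2002)
9. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679–1706 (1994)
10. Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. **20**, 326–350 (1975)
11. Rivest, R.L., Shamir, A.: How to reuse a "write-once" memory. Inf. Control **55**, 1–19 (1982)
12. Tanino, T.: Sensitivity analysis in multiobjective optimization. J. Optim. Theory Appl. **56**, 479–499 (1988)
13. Taylor, S.J.: Exact asymptotic estimates of Brownian path variation. Duke Math. J. **39**, 219–241 (1972)
14. Vovk, V.: Continuous-time trading and the emergence of probability. Finance Stoch. **16**, 561–609 (2012)
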